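# A RANDOMIZED FEASIBLE PATTERN SEARCH ALGORITHM THAT REACHES APPROXIMATE STATIONARITY UNDER GENERAL CONSTRAINTS IN POLYNOMIALLY MANY EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Torczon treated nonlinear constraints by an augmented Lagrangian because it was unclear how, without derivatives, a pattern could be made rich enough to keep the iterates feasible. We show that the coordinate pattern is rich enough, at polynomial cost. We give a randomized method in which every trial point is one coordinate step, of one fixed length, from a point known to be feasible. It uses only yes/no feasibility tests and comparisons of objective values. We assume that the objective is bounded below, and that the starting point is the center of a small feasible ball on which the objective is bounded above. With high probability the method then visits an approximately stationary point after a number of evaluations polynomial in the dimension $n$, the gap between these bounds, and the reciprocals of the tolerances. No smoothness or convexity is needed. For a Lipschitz objective and Lipschitz inequality constraints, the point satisfies the Fritz John conditions in the sense of Goldstein, with radius $O(\delta)$ and residual $\epsilon$. The polynomial has high degree. A second method uses the same directions with many step lengths, the shortest exponentially small in $n$. It finds such a point with probability $9/10$ in $\tilde O(n^5\delta^{-1}\epsilon^{-3})$ evaluations, for a fixed Lipschitz constant and gap.

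**Key words.** direct search, pattern search, hidden constraints, nonsmooth optimization, evaluation complexity, random walk

## 1. Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega, \tag{1.1}$$

where $\Omega\subset\mathbb R^n$ and $f:\Omega\to\mathbb R$. An *evaluation* at $x$ reports whether $x\in\Omega$ and, if so, lets us compare $f(x)$ with values found earlier. Nothing is learned about the size of a constraint violation.

Lewis and Torczon [18] gave a provably convergent pattern search method for smooth nonlinear programs. Their key observation is that an unsuccessful iteration bounds a measure of stationarity in terms of the pattern size. Their method needs numerical constraint values, and its iterates are in general infeasible. They explain why: a feasible method seems to require a pattern that can capture any feasible improvement, and they saw no way to build one without first-order information.

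The difficulty appears already when we minimize $-x_1-2x_2$ subject to $x_1+x_2\le0$. At any boundary point, every coordinate step is either infeasible or uphill. Feasible improvement is still available along *paths* of coordinate steps, and the question is whether such a path can be found cheaply. Enumerating paths takes exponential time. A random walk may wander into a thin layer along the boundary, where the mesh is poorly connected.

We answer this question in two ways.

* **One step length.** Our first method uses only the steps $\pm\Delta e_i$. It scores a point by a quantile of the worst value met on a random walk from that point, and it seeks simple decrease in the score. With high probability an unsuccessful iteration certifies approximate stationarity, at a radius polynomially related to $\Delta$. The total cost is polynomial (Theorem 5.3).
* **Several step lengths.** Our second method is a single random walk that accepts every coordinate step that is no worse than a reference value. On Lipschitz problems its cost is $\tilde O(n^5\delta^{-1}\epsilon^{-3})$ (Theorem 6.1 and Corollary 7.1).

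Both methods require a small feasible ball about the starting point. Neither insists that each step decrease $f$, so they fall outside the classical definition of pattern search in that respect. To our knowledge these are the first polynomial bounds, for nonsmooth problems with yes/no constraints, for a search confined to a fixed finite set of directions.

The established response to the difficulty raised in [18] has been to enlarge the pattern. The filter method of Audet and Dennis [2] keeps a finite pattern and may stop short of a Karush–Kuhn–Tucker (KKT) point. Their mesh adaptive direct search [3] uses asymptotically dense directions and obtains Clarke stationarity under yes/no constraints. Vicente and Custódio [23] extended this analysis to discontinuous functions. These results are asymptotic. Feasible methods based on barriers [6] or on models [17] require smooth constraints with numerical values.

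Polynomial bounds for Lipschitz problems begin with the $\tilde O(\delta^{-1}\epsilon^{-3})$ bound of Zhang et al. [24], which uses first-order information. Without constraints, there are versions using function values [16] and noisy comparisons [7]. The closest constrained result is that of Grimmer and Jia [13], who reach Goldstein Fritz John points at the same rate using values and subgradients of the objective and the constraints. Our second method has the same dependence on $\delta$ and $\epsilon$, up to logarithms, and pays a factor $n^5$ for its much weaker information. Randomization cannot be avoided: deterministic methods need exponentially many evaluations even without constraints [10, 15].

Several ingredients are borrowed. Quantiles of a randomly perturbed objective are used in evolution strategies [21], and restarting from promising walkers is the idea of [1]. Accepting any step below a reference level is a known heuristic [11]; see [9] for nonmonotone direct search. The entropy estimates of Section 6 follow Nash [20] and Benjamini et al. [4]. Chains with dyadic step lengths were used to sample convex bodies in [19]. Our sets are not convex, and we do not show that any walk mixes.

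## 2. Approximate stationarity

Let $F=f$ on $\Omega$ and $F=+\infty$ elsewhere. Norms are Euclidean unless marked otherwise, and $\mathcal B(x,\delta)$ is a closed ball. Throughout, $\delta>0$, $\sigma>0$, and $0<\alpha\le1/2$. The notation $\tilde O$ hides factors polylogarithmic in the parameters.

**Definition 2.1.** A unit vector $d$ is a *descent direction* at $x\in\Omega$ if

$$F(y+s(d+w))\le F(y)-\sigma s\quad\text{for all } y\in\Omega\cap\mathcal B(x,\delta),\ \ 0<s\le\delta,\ \ \|w\|\le\alpha. \tag{2.1}$$

If there is no such vector, $x$ is *$(\delta,\alpha,\sigma)$-stationary*.

This is a quantitative form of Rockafellar's directional Lipschitz property [22]. Note that (2.1) includes the feasibility of $y+s(d+w)$.

To relate it to multipliers, let $\partial_\rho g(x)$ be the convex hull of the Clarke subdifferentials of $g$ over $\mathcal B(x,\rho)$.

**Proposition 2.2.** *Let $\Omega=\{x: g_i(x)\le0,\ 1\le i\le m\}$, where $f$ and the $g_i$ are $L$-Lipschitz on $\mathbb R^n$, and let $0<\epsilon\le L$. Suppose $x$ is $(\delta,\epsilon/2L,\epsilon/2)$-stationary, and let $I=\{i: g_i(x)\ge-3L\delta\}$. Then there are $\xi_0\in\partial_{3\delta}f(x)$, $\xi_i\in\partial_{3\delta}g_i(x)$, and nonnegative weights with*

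$$\mu_0+\sum_{i\in I}\mu_i=1,\qquad \Big\|\mu_0\xi_0+\sum_{i\in I}\mu_i\xi_i\Big\|\le\epsilon. \tag{2.2}$$

*Proof.* Otherwise, by separation, some unit vector $d$ satisfies $\xi^Td<-\epsilon$ for every $\xi$ in these subdifferentials. Then $\xi^T(d+w)\le-\epsilon/2$ whenever $\|w\|\le\epsilon/2L$. The segments in (2.1) lie in $\mathcal B(x,3\delta)$. By Lebourg's mean value theorem [8], $f$ and each $g_i$ with $i\in I$ decrease by at least $\epsilon s/2$ along them. The other constraints stay negative on $\mathcal B(x,3\delta)$. Hence (2.1) holds, a contradiction. □

We make two assumptions.

**AS1.** *$f\ge f_{\min}$ on $\Omega$.*

**AS2.** *The starting point $x_0$ satisfies $\mathcal B(x_0,\delta)\subset\Omega$, and $f\le f_{\max}$ on this ball.*

We write $V=f_{\max}-f_{\min}$. Some assumption like (AS2) is needed. If $x_0$ is the apex of a circular cone $\Omega$ with half-angle $\pi/4$ and a random axis, then exponentially many evaluations are needed just to find a second feasible point.

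## 3. Random walks on the mesh

Let $X_t$ be the random walk on $\mathbb Z^n$ that starts at $0$ and whose coordinates independently jump by $\pm1$ at total rate one each. To run it for time $T$, one takes a Poisson number of steps with mean $nT$, each uniform in $\{\pm e_i\}$. Let $B_t$ be standard Brownian motion in $\mathbb R^n$. We use two classical results.

*Strong approximation* ([14]; [12, Chapter 7, Section 5]). There are absolute constants $c_1,c_2,c_3>0$ such that, for $T\ge2$, one coordinate $X^i$ can be coupled with $B^i$ so that

$$P\Big(\sup_{t\le T}|X^i_t-B^i_t|>c_1\log T+z\Big)\le c_2e^{-c_3z}\qquad(z>0).$$

*Gaussian isoperimetry* [5]. Let $\mathcal A$ be a Borel set of paths on $[0,T]$, and let $\Phi$ be the normal distribution function. Suppose a Borel set contains $\omega+h$ whenever $\omega\in\mathcal A$, $h(0)=0$, and $\int_0^T\|h'\|^2\le\theta^2$. Then its Wiener measure is at least $\Phi(\Phi^{-1}(P(B\in\mathcal A))+\theta)$.

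Such an $h$ has supremum norm at most $\theta\sqrt T$. Moreover $\Phi'/\Phi\ge\sqrt{2/\pi}$ on $(-\infty,0]$. It follows that if $G$ is a function of $B$ that is 1-Lipschitz in the supremum norm, if $0<\theta\le1$, and if $P(G>b)\le1/2$, then

$$P(G>b+\theta\sqrt T)\le(1-\theta/2)\,P(G>b). \tag{3.1}$$

With absolute constants $C_0,C_1\ge1$, set

$$\Lambda=C_1\log(2n/\alpha),\qquad \zeta=e^{-\Lambda},\qquad \theta=\frac{\alpha^2}{400\sqrt n\,\Lambda^{3/2}},\qquad p=\frac\theta{50},$$

$$D=C_0\sqrt n\,\Lambda,\qquad r=\frac{5D}\alpha,\qquad T_0=16\Lambda r^2,\qquad T=\frac{D^2}{\theta^2},\qquad R=2\sqrt{nT\Lambda}.$$

The mesh size is $\Delta=\delta/(2R)$. Direct substitution gives $T_0\le T$, $D\le R$, and

$$\frac{T_0R}{2T}=D,\qquad \Delta=\frac{\alpha^2\delta}{1600\,C_0\,n^{3/2}\Lambda^3},\qquad r\Delta=\frac{\alpha\delta}{320\,n\Lambda^2}. \tag{3.2}$$

Choose $C_0$ so that $c_1\Lambda+(\Lambda+\log(c_2n))/c_3\le C_0\Lambda$ whenever $\Lambda\ge\max(1,\log n)$. The quantities $T$ and $1/\theta$ are polynomially bounded in $n/\alpha$ and $\Lambda$. We may therefore choose $C_1$ so that $nT\le e^\Lambda$ and $\zeta\le\theta p/100$. Coupling the coordinates independently, and using the Gaussian maximal inequality in each, we obtain

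$$P\Big(\sup_{t\le T}\|X_t-B_t\|>D\Big)\le\zeta,\qquad P\Big(\sup_{t\le T}\|B_t\|>R\Big)\le2ne^{-2\Lambda}\le\zeta. \tag{3.3}$$

## 4. The feasible pattern search method

A *test walk* from a feasible point $y$ follows $y+\Delta X_t$ for time $T$ and is abandoned at the first infeasible point. Its *record* is

$$W(y)=\max_{t\le T}F(y+\Delta X_t),$$

which is $+\infty$ for an abandoned walk. We define

$$\psi(y,\lambda)=P(W(y)>\lambda).$$

Given $M$ independent test walks, the *score* of $y$ is the $(q+1)$st largest record, where $q=\lfloor(1-\theta/8)pM\rfloor$. The score estimates the least $\lambda$ with $\psi(y,\lambda)\le p$. It plays the part of a merit function, combining objective value and nearness to the boundary.

**Step 0 [Initialization].** A failure probability $\beta\in(0,1)$ is given. For $k\ge0$ put

$$\beta_k=\frac{\beta}{2(k+1)(k+2)},\qquad K_k=\Big\lceil\frac{20}\theta\log\frac4{\beta_k}\Big\rceil,\qquad M_k=\Big\lceil\frac{128}{p\theta^2}\log\frac{4K_k}{\beta_k}\Big\rceil.$$

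Set $x^{(0)}=x_0$, let $\lambda^{(0)}$ be its score from $M_0$ test walks, and set $k=0$.

**Step 1 [Exploratory moves].** Run $K_k$ independent walks from $x^{(k)}$ for time $T_0$, abandoning any that meets an infeasible point. The endpoints of the remaining walks are the *candidates*.

**Step 2 [Scoring].** Score each candidate with $M_k$ new test walks.

**Step 3 [Update].** If the least score is below $\lambda^{(k)}$, the iteration is *successful*, and that candidate and its score become $x^{(k+1)}$ and $\lambda^{(k+1)}$. Otherwise it is *unsuccessful*, and $x^{(k+1)}=x^{(k)}$, $\lambda^{(k+1)}=\lambda^{(k)}$. Increase $k$ by one and return to Step 1.

Every trial point has the form $y\pm\Delta e_i$ with $y$ known to be feasible. A finite score is the value of $f$ at a visited point, so all decisions are comparisons. The method does not use $\sigma$.

## 5. Convergence analysis

Fix $\sigma>0$ and put

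$$\gamma=\sigma r\Delta=\frac{\sigma\alpha\delta}{320\,n\Lambda^2}.$$

### 5.1. Pattern size and stationarity

The next result takes the place of Proposition 5.1 in [18]. Shifting a path a distance $r$ along a descent direction lowers its values and creates a margin of width $\alpha r$ around it. We spend part of this margin to reduce the probability of a bad record, part to lengthen the walk, and the rest on the error of the Brownian approximation.

**Proposition 5.1.** *Let $\lambda$ be finite, let $\psi(x,\lambda)\le p$, and suppose $x$ is not $(\delta,\alpha,\sigma)$-stationary. Then, with probability at least $\theta/20$, a walk from $x$ for time $T_0$ stays feasible and ends at a point $y$ with*

$$\psi(y,\lambda-\gamma)\le(1-\theta/4)\,p. \tag{5.1}$$

*Proof.* Choose units in which $\Delta=1$, so that $\delta=2R$. Let $d$ be a descent direction at $x$. Let $E$ be the set of mesh points $z\in\mathcal B(x,\delta)$ with $F(z)\le\lambda$. This set is finite and contains $x$. Since $\alpha r=5D$, condition (2.1) with $s=r$ gives

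$$F(z)\le\lambda-\gamma\quad\text{whenever}\quad\operatorname{dist}(z-rd,E)\le5D. \tag{5.2}$$

*Reducing the probability.* Let $G=\sup_{t\le T}\operatorname{dist}(x+B_t,E)$. If $W(x)\le\lambda$ and neither event in (3.3) occurs, then the walk stays in $E$, and $G\le D$. Thus $P(G>D)\le p+2\zeta\le1/2$. Because $\theta\sqrt T=D$, inequality (3.1) yields

$$P(G>2D)\le(1-\theta/2)p+2\zeta.$$

*Lengthening the walk.* Define $G^+$ in the same way as $G$, but on $[0,T+T_0]$. Put $\kappa=(1+T_0/T)^{1/2}$. By Brownian scaling, $G^+$ has the same law as

$$\sup_{t\le T}\operatorname{dist}(x+\kappa B_t,E)\le G+(\kappa-1)\sup_{t\le T}\|B_t\|.$$

By (3.2), $(\kappa-1)R\le T_0R/(2T)=D$. Hence

$$P(G^+>3D)\le(1-\theta/2)p+3\zeta\le(1-0.47\,\theta)p. \tag{5.3}$$

*Restarting at time $T_0$.* For $z\in\mathbb R^n$ let

$$\varphi(z)=P\Big(\sup_{t\le T}\operatorname{dist}(z+B_t,E)>3D\Big),\qquad A=\{z:\varphi(z)\le(1-0.3\,\theta)p\}.$$

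The Markov property and (5.3) give $\mathbb E\,\varphi(x+B_{T_0})\le(1-0.47\,\theta)p$. By Markov's inequality,

$$P(x+B_{T_0}\in A)\ge1-\frac{1-0.47\,\theta}{1-0.3\,\theta}\ge\frac\theta6.$$

*Shifting along $d$.* The density of $B_{T_0}$ at $z+rd$ is its density at $z$ multiplied by $\exp(-r\,d^Tz/T_0-r^2/2T_0)$. Since $T_0=16\Lambda r^2$, this factor is at least $1/2$ when $d^Tz\le\sqrt{2T_0\Lambda}$. The remaining $z$ have probability at most $\zeta$. Therefore

$$P(x+B_{T_0}\in A+rd)\ge\tfrac12(\theta/6-\zeta).$$

*Returning to the mesh.* Couple the exploratory walk with $B$ as in (3.3). Since $T_0\le T$, the walk meets an infeasible point with probability at most $\psi(x,\lambda)\le p$. So, with probability at least

$$\tfrac12(\theta/6-\zeta)-\zeta-p\ge\theta/20,$$

it stays feasible and ends at a point $y$ with $\|y-z-rd\|\le D$ for some $z\in A$.

Fix such $y$ and $z$, and couple a new test walk $X'$ with a new Brownian motion $B'$. Except with probability $\varphi(z)+\zeta$, we have for all $t\le T$

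$$\operatorname{dist}(y+X'_t-rd,E)\le\|y-z-rd\|+\|X'_t-B'_t\|+\operatorname{dist}(z+B'_t,E)\le5D.$$

In that case (5.2) gives $W(y)\le\lambda-\gamma$. Finally, $\varphi(z)+\zeta\le(1-\theta/4)p$. □

### 5.2. Complexity results

We first bound the sampling error in a score.

**Lemma 5.2.** *Let $\Psi$ be the score of $y$ from $M$ test walks. Each of the following events has probability at most $\exp(-\theta^2pM/128)$:*

(a) *$\Psi$ is finite and $\psi(y,\Psi)>p$;*

(b) *$\Psi>\lambda'$, where $\lambda'$ is a fixed number with $\psi(y,\lambda')\le(1-\theta/4)p$.*

*Proof.* Let $\lambda_1=\inf\{\lambda\in\mathbb R:\psi(y,\lambda)\le p\}$, which may be $+\infty$. Then $P(W(y)\ge\lambda_1)\ge p$. By right continuity of $\psi(y,\cdot)$, event (a) implies $\Psi<\lambda_1$. In that case at most $(1-\theta/8)pM$ records are at least $\lambda_1$, and Chernoff's bound applies.

In event (b), more than $(1-\theta/8)pM$ records exceed $\lambda'$, while the expected number is at most $(1-\theta/4)pM$. Bernstein's inequality gives the bound. □

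**Theorem 5.3.** *Assume (AS1) and (AS2). With probability at least $1-\beta$, the method of Section 4 has all of the following properties.*

(i) *If $\lambda^{(k+1)}>\lambda^{(k)}-\gamma$, and in particular if iteration $k$ is unsuccessful, then $x^{(k)}$ is $(\delta,\alpha,\sigma)$-stationary.*

(ii) *There are at most $V/\gamma$ indices $k$ for which $x^{(k)}$ is not $(\delta,\alpha,\sigma)$-stationary.*

(iii) *The test in (i) is first met after at most*

$$\tilde O\Big(\frac{n^5}{\alpha^{12}}\Big(1+\frac{nV}{\alpha\sigma\delta}\Big)\Big)$$

*evaluations.*

*Proof.* By (AS2) and (3.3), $\psi(x_0,f_{\max})\le2\zeta\le(1-\theta/4)p$. By Lemma 5.2, the statement

$$\lambda^{(k)}\le f_{\max},\qquad\psi(x^{(k)},\lambda^{(k)})\le p \tag{5.4}$$

holds for $k=0$ except with probability $\beta_0/2$.

Condition on the history up to iteration $k$, and suppose (5.4) holds. Each of the following four events has probability at most $\beta_k/4$.

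1. Some candidate suffers event (a) of Lemma 5.2.
2. The point $x^{(k)}$ is not stationary, yet no candidate satisfies (5.1) with $\lambda=\lambda^{(k)}$. By Proposition 5.1 this has probability at most $e^{-\theta K_k/20}$.
3. The first candidate that satisfies (5.1) receives a score above $\lambda^{(k)}-\gamma$. This is event (b).
4. The iteration uses more than $4K_kM_knT$ evaluations. The count is dominated by a Poisson variable with half this mean.

If none occurs, then (5.4) holds at $k+1$, and (i) holds at $k$. The same Poisson bound limits Step 0 to $4K_0M_0nT$ evaluations, except with probability $\beta_0/4$. All the failure probabilities sum to less than $\beta$.

The sequence $\lambda^{(k)}$ is nonincreasing and lies in $[f_{\min},f_{\max}]$. It can therefore drop by $\gamma$ or more at most $V/\gamma$ times. This proves (ii), and shows that the test in (i) is met for some $k\le V/\gamma$. For these $k$,

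$$K_kM_k=\tilde O(\theta^{-4})=\tilde O(n^2\alpha^{-8}),\qquad nT=\tilde O(n^3\alpha^{-4}),$$

and (iii) follows. □

If values of $f$ can be subtracted, (i) is a stopping test. With comparisons alone, one returns a uniformly chosen iterate among the first $k_*$. By (ii), it is stationary with probability at least $1-\beta-V/(\gamma k_*)$.

The proof uses (2.1) only at the single length $s=r\Delta$. Consequently, if $f$ is observed with a fixed error of magnitude at most $\gamma/4$, the theorem holds with $\gamma/2$ in place of $\gamma$ and $V+\gamma/2$ in place of $V$.

## 6. A faster method with several step lengths

The test walks serve to keep the search out of the boundary layer. If very short steps are allowed, a walk can leave that layer unaided.

Fix a number of iterations $k_*\ge2$ and put

$$a=\frac{\sqrt n}\alpha,\qquad J=\Big\lceil C_2\,n\log\frac{2nk_*}\alpha\Big\rceil,\qquad N=\lceil C_3\,na^2J^2\rceil,\qquad\Delta=\frac\delta{C_4\,aJ}.$$

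This $\Delta$ replaces that of Section 3. The step lengths are $s_j=2^{-j}\Delta$ for $0\le j<J$. The mesh is $x_0+h\mathbb Z^n$ with $h=s_{J-1}$.

We take $C_3=2^{31}$, and then $C_4$ large enough for the proof below. Finally we take the absolute constant $C_2$ so large that

$$n\log(2N+1)+2\log k_*\le J,\qquad 2^{1-J}(\delta/\Delta)^nk_*^2\le1/100. \tag{6.1}$$

This is possible because $\log N$ and $\log(\delta/\Delta)$ are $O(\log(2nJ/\alpha))$.

A *sweep* from $y$ changes coordinates $1,\dots,n$ in turn, adding to each an independent uniform element of $\{0,h,\dots,\Delta-h\}$. Its endpoint is uniform on the cube $Q(y)=y+\{0,h,\dots,\Delta-h\}^n$.

**Step 0 [Initialization].** Make two sweeps from $x_0$. Let $x^{(0)}$ be the better endpoint, and let $\lambda^{(0)}$ be the value at the worse. Set $k=0$.

**Step 1 [Walk].** Draw $t$ uniformly from $\{0,\dots,N-1\}$ and set $y=x^{(k)}$. Repeat the following $t$ times. With probability $1/2$ do nothing. Otherwise draw a step $\pm s_je_i$ uniformly, and take it if the new point has $F\le\lambda^{(k)}$.

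**Step 2 [Update].** Make two sweeps from $y$, stopping if a point with $F>\lambda^{(k)}$ is met. If both are completed, let $x^{(k+1)}$ be the better endpoint and $\lambda^{(k+1)}$ the value at the worse. Otherwise keep the current point and level. Increase $k$ by one and return to Step 1.

Again every trial point is a coordinate step from a feasible point, and only comparisons are used.

**Theorem 6.1.** *Assume (AS1) and (AS2), and choose $k$ uniformly from $\{0,\dots,k_*-1\}$. Then*

$$P\big(x^{(k)}\text{ is not }(\delta,\alpha,\sigma)\text{-stationary}\big)\le\frac{2C_4JV}{\sigma\delta k_*}+\frac2{k_*}.$$

*In particular, a stationary point is obtained with probability at least $9/10$ in*

$$\tilde O\Big(\frac{n^4}{\alpha^2}\Big(1+\frac{nV}{\sigma\delta}\Big)\Big)$$

*evaluations.*

Put $\gamma'=\sigma a\Delta=\sigma\delta/(C_4J)$. Call a mesh point $x$ *bad for* the finite level $\lambda$ if

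* $F(x)\le\lambda$,
* $x$ is not $(\delta,\alpha,\sigma)$-stationary, and
* an iteration started from $(x,\lambda)$ lowers the level by at least $\gamma'$ with probability less than $1/2$.

**Lemma 6.2.** *In any cube $Q$ of the above form, the fraction of points that are bad for $\lambda$ is less than $k_*^{-2}$.*

*Proof.* Suppose the set $A$ of bad points in $Q$ has $|A|\ge k_*^{-2}(\Delta/h)^n$. Start the iteration at a uniform point of $A$. We show that the level drops by $\gamma'$ with probability more than $1/2$, which is a contradiction.

Let $S$ be the set of mesh points with $F\le\lambda$. The transition matrix $\Pi$ of Step 1 on $S$ is symmetric. Each permitted step has probability $1/(4nJ)$, and $\Pi(y,y)\ge1/2$. Let $\pi_t$ be the law after $t$ moves. Since $\Pi$ is doubly stochastic, $\pi_t(y)\le1/|A|$ for all $t$ and $y$.

*A height function.* Fix one $x\in A$ and a descent direction $d$ at $x$. Put

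$$\mathcal B_1=\mathcal B(x,\delta/4),\qquad\mathcal B_2=\mathcal B(x,\delta/8),\qquad E=S\cap\mathcal B_1.$$

Let $\mathcal C$ be the convex cone $\{s(d+w):s\ge0,\ \|w\|\le\alpha\}$, and define the finite function

$$\tau(y)=\sup\{s\in\mathbb R: y-sd\in E+\mathcal C\}.$$

Then $\tau\ge0$ on $E$ and $\tau(y+sd)=\tau(y)+s$. Also $\tau$ is $(1/\alpha)$-Lipschitz, because $z+(\|z\|/\alpha)d\in\mathcal C$ for every $z$.

Suppose $y\in\mathcal B_1$ and $0<s'<\tau(y)$. Then $y=e+s(d+w)$ with $e\in E$, $\|w\|\le\alpha$, and $s\ge s'$. Since $(1-\alpha)s\le\|y-e\|\le\delta/2$, we have $s\le\delta$. So (2.1) gives

$$F(y)\le\lambda-\sigma\tau(y)\qquad\text{if }y\in\mathcal B_1\text{ and }\tau(y)>0. \tag{6.2}$$

If the walk ends at $y\in\mathcal B_2$ with $\tau(y)\ge2a\Delta$, then $Q(y)\subset\mathcal B_1$ and $\tau\ge a\Delta$ on $Q(y)$. Both sweeps are then completed, and the level drops by at least $\gamma'$. We bound the probability of the other outcomes.

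*Entropy.* Write $g_t=\sqrt{\pi_t}$ and

$$\mathcal E_t=\tfrac12\sum_{y,z}\Pi(y,z)\,(g_t(y)-g_t(z))^2.$$

Let $H$ denote Shannon entropy. For a function $g\ge0$ on a probability space, the inequality $\log v\le v-1$ gives

$$\operatorname{Ent}(g^2):=\mathbb E\,g^2\log\frac{g^2}{\mathbb Eg^2}\ge2\,\mathbb Eg^2-2\sqrt{\mathbb Eg^2}\;\mathbb Eg\ge\operatorname{Var}(g).$$

Apply this to each measure $\Pi(y,\cdot)$, and use $\Pi(y,y)\ge1/2$ in the last step:

$$H(\pi_{t+1})-H(\pi_t)=\sum_y\operatorname{Ent}_{\Pi(y,\cdot)}(\pi_t)\ge\sum_y\operatorname{Var}_{\Pi(y,\cdot)}(g_t)\ge\mathcal E_t.$$

The support of $\pi_N$ has at most $((2N+1)\Delta/h)^n$ points, and $H(\pi_0)=\log|A|$. By (6.1),

$$\sum_{t<N}\mathcal E_t\le J. \tag{6.3}$$

*The walk stays near $x$.* Let $\phi(y)=(\|y-x\|^2+n\Delta^2)^{1/2}$. For $0<s\le\Delta$ and either sign,

$$|\phi(y\pm se_i)-\phi(y)|\le\frac{2s|y_i-x_i|+s^2}{\phi(y)}.$$

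The squares of these differences sum over $i$ to at most $8s^2$. Hence

$$\sum_z\Pi(y,z)(\phi(z)-\phi(y))^2\le\nu:=\frac{6\Delta^2}{nJ}.$$

By symmetry and the Cauchy–Schwarz inequality, one move changes the mean of $\phi$ by

$$\tfrac12\sum_{y,z}\Pi(y,z)\,(\pi_t(y)-\pi_t(z))(\phi(z)-\phi(y))\le\sqrt{2\nu\mathcal E_t}.$$

By (6.3), the mean of $\phi$ at any time $t<N$ is at most

$$2\sqrt n\,\Delta+\sqrt{2\nu NJ}\le(2+\sqrt{24C_3})\,aJ\Delta.$$

We choose $C_4$ so that this is at most $\delta/80$. The walk then ends outside $\mathcal B_2$ with probability at most $1/10$.

*The lowest layer.* For $q\ge1$ let $v_q\in\mathbb Z^n$ be the coordinatewise rounding of $4qad$. Then $\|v_q\|\le5qa$, and for $s>0$

$$|\tau(y+sv_q)-\tau(y)-4qas|\le as/2. \tag{6.4}$$

Let $U=\{y\in S\cap\mathcal B_2:\tau(y)<ah\}$. By (6.4), the sets $U+hv_q$, $1\le q\le\Delta/h$, are disjoint. They lie in $\mathcal B_1$, which has at most $(\delta/h)^n$ mesh points. Using (6.1),

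$$\pi_t(U)\le\frac{(h/\Delta)(\delta/h)^n}{|A|}\le2^{1-J}(\delta/\Delta)^nk_*^2\le\frac1{100}.$$

*The intermediate layers.* Let

$$U_j=\{y\in S\cap\mathcal B_2: as_j\le\tau(y)<2as_j\},\qquad 0\le j<J.$$

These sets cover all remaining heights below $2a\Delta$. Fix $t$, and let $D_{ij}^2$ be the sum of $(g_t(y+s_je_i)-g_t(y))^2$ over those $y$ for which both points are in $S$. Put $D_j^2=\sum_iD_{ij}^2$. Then $\sum_jD_j^2=4nJ\mathcal E_t$.

Let $1\le q\le2^{10}$. Rounding the points of the segment $[0,4qad]$, one coordinate at a time, gives a lattice path from $0$ to $v_q$. This path makes $|(v_q)_i|$ steps in coordinate $i$ and stays within $\sqrt n/2$ of the segment.

Scale the path by $s_j$ and start it at any $y\in U_j$. It stays in $\mathcal B_1$, by the choice of $C_4$. Along it $\tau\ge as_j/2$, so it stays in $S$ by (6.2). The triangle inequality in $\ell^2(U_j)$ now gives

$$\sqrt{\pi_t(U_j)}\le\sqrt{\pi_t(U_j+s_jv_q)}+\sum_i|(v_q)_i|D_{ij}\le\sqrt{\pi_t(U_j+s_jv_q)}+5qaD_j. \tag{6.5}$$

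By (6.4), on $U_j+s_jv_q$ we have

$$4q+\tfrac12\le\frac{\tau}{as_j}<4q+\tfrac52.$$

Thus a given point lies in at most one of these sets for each $j$, and it does so for at most ten values of $j$. Square (6.5), average over $q$, and sum over $j$:

$$\sum_j\pi_t(U_j)\le\frac{20}{2^{10}}+50\cdot2^{20}a^2\cdot4nJ\mathcal E_t.$$

By (6.3), the average of the last term over $t<N$ is at most $200\cdot2^{20}/C_3<1/10$.

The unwanted outcomes therefore have total probability at most $\frac1{10}+\frac1{100}+\frac1{50}+\frac1{10}<\frac12$. □

*Proof of Theorem 6.1.* Given their common starting point, the two sweeps have independent uniform endpoints, where we imagine a stopped sweep to be continued. By Lemma 6.2, the probability that one endpoint is bad for the value at the other is at most $2k_*^{-2}$. Hence, except with probability $2/k_*$, no $x^{(k)}$ with $k<k_*$ is bad for $\lambda^{(k)}$.

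An iteration whose point is neither stationary nor bad lowers the level by at least $\gamma'/2$ in expectation. The levels are nonincreasing and lie in $[f_{\min},f_{\max}]$. So the expected number of such iterations is at most $2V/\gamma'$, which proves the inequality.

Each iteration uses at most $N+2n=\tilde O(n^4\alpha^{-2})$ evaluations. Taking $k_*=\tilde O(1+nV/(\sigma\delta))$ gives the final statement. □

## 7. Application to nonlinear programming

Combining Proposition 2.2 with the two theorems gives the following.

**Corollary 7.1.** *In the setting of Proposition 2.2, assume (AS1) and (AS2), let $\delta,\epsilon\le1$, and regard $L$ and $V$ as fixed. A feasible point satisfying (2.2) is obtained with probability at least $9/10$ in*

* *$\tilde O(n^6\delta^{-1}\epsilon^{-14})$ evaluations by the method of Section 4, and*
* *$\tilde O(n^5\delta^{-1}\epsilon^{-3})$ evaluations by the method of Section 6.*

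*Neither bound depends on the number of constraints.*

We next return to the problem of [18]:

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\quad\ell\le x\le u.$$

Equalities must be given a tolerance, so we take $\Omega=\{x:\|c(x)\|_\infty\le\epsilon,\ \ell\le x\le u\}$. Unlike [18], we need a nearly feasible starting point. On the other hand, we only ask whether each trial point meets the tolerance. Let $\nabla c$ be the matrix whose columns are the gradients $\nabla c_i$.

**Corollary 7.2.** *Suppose that $f$, the $c_i$, and their gradients are $L$-Lipschitz with $L\ge1$, and that (AS1) holds. Let $\kappa>0$ and $\epsilon\le\min(1,\kappa/4)$, and suppose $u_j-\ell_j>2\epsilon$ for all $j$. Assume that*

$$\|\nabla c(x)y+z\|\ge\kappa(\|y\|_1+\|z\|_1)$$

*for all $x\in\Omega$, all $y$, and all $z$ supported on the coordinates of $x$ that are within $\epsilon$ of a bound. Suppose $\|c(x_0)\|_\infty\le\epsilon/2$ and $x_0$ is at distance at least $\epsilon/4L$ from the bounds.*

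*Then, for fixed $L$ and $V$, the method of Section 6 finds with probability at least $9/10$, in $\tilde O(n^5\epsilon^{-4})$ evaluations, a point $x\in\Omega$ with*

$$\|\nabla f(x)+\nabla c(x)y+z\|\le4\epsilon(1+L/\kappa)$$

*for some $y$ and $z$. Here $z$ is a nonnegative combination of the outward normals of bounds within $\epsilon$ of $x$.*

*Proof.* Take $\delta=\epsilon/4L$. Then (AS2) holds. At most one inequality in each opposing pair belongs to the set $I$ of Proposition 2.2. Replacing each $\xi_i$ by the corresponding gradient at $x$ changes (2.2) by at most $3L\delta\le\epsilon$. Hence

$$\|\mu_0\nabla f(x)+\nabla c(x)y+z\|\le2\epsilon,\qquad\mu_0+\|y\|_1+\|z\|_1=1.$$

The hypothesis gives $\kappa(1-\mu_0)\le2\epsilon+L\mu_0$, so $\mu_0\ge\kappa/(2(\kappa+L))$. Divide by $\mu_0$. □

## 8. Conclusion

Given a small feasible ball to start from, general constraints do not force a direct search method to use derivatives, constraint values, or a growing set of directions. Random paths in the coordinate pattern reach approximate stationarity at polynomial cost, even with a single step length. The link between unsuccessful iterations and stationarity, on which [18] rests, also survives once a point is judged by the walks that start from it.

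The constants here are very large. We do not claim that the exponents are optimal, and we have made no numerical tests. When smooth constraints can be evaluated numerically, methods that use those values should be much cheaper. It remains open whether the rate of Section 6 can be attained with one step length, or with logarithmically many.
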